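\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Sharp Geometric Condition for Regional Gradient Observability
of Time-Fractional Diffusion with Small Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many zonal sensors of prescribed size are needed to recover
an initial gradient supported in a subregion $\omega$, for a diffusion equation
with Caputo derivative of order $0<\alpha\le1$, symmetric $C^1$ coefficients
and Dirichlet conditions on a bounded Lipschitz domain. The sensors are
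carried by balls, in the metric of the operator, whose centers lie in a connected
open set $U$ disjoint from $\omega$. We prove that if the sum of the radii exceeds
the largest distance from a point of the domain to $U$, then Baire-generic sensor
distributions determine the gradient, for every order and every observation time.
Nothing is assumed about the multiplicities of the eigenvalues. In particular,
finitely many sensors in an arbitrarily small ball outside $\omega$ suffice.
The condition is sharp in every dimension $n\ge2$. For a boundary layer of width
$\ell$ in a Euclidean ball ($n\ge3$) or a hemisphere ($n=2$), the least number of
sensors carried by the concentric ball of radius $\rho$ is exactly
$\lfloor \ell/\rho\rfloor+1$. Under the geometric condition, the Hilbert
Uniqueness Method with these generic sensors reconstructs the gradient
without a separate observability hypothesis.
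\end{abstract}

% -----------------------------------------

\section{Introduction}

A diffusion process has infinitely many degrees of freedom, but it is usually
measured through finitely many scalar signals. For a self-adjoint generator, the
classical rank condition says that the whole initial state can be recovered only
if the number of sensors is at least the largest multiplicity of an eigenvalue
\cite{EP,Fat}. On a square, or on a ball of $\R^3$, the multiplicities are
unbounded, so no finite family of sensors is enough.

Regional observability asks for less, since the unknown is sought in a subregion
$\omega$ of the domain $\Omega$ \cite{ESZ}. Its gradient version was studied by
Zerrik and Bourray for parabolic systems \cite{ZB}, by Ge, Chen and Kou for
Riemann--Liouville systems \cite{GCK}, and by Zguaid, El Alaoui and Torres for
Caputo systems \cite{ZET}. A recent continuation treats boundary subregions for
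semilinear systems \cite{ZET2}. The reconstruction theorem
\cite[Theorem~22]{ZET}, which is our starting point, applies the Hilbert
Uniqueness Method (HUM) under the hypothesis that the sensors are gradient
strategic. That hypothesis is discussed in \cite[Theorem~16]{ZET} in terms of
infinitely many matrices built from the eigenfunctions. These results do not say
whether strategic sensors exist in given zones, or how many are required.

On the role of the number and the size of the sensors, the closest work we know
is that of El Jai and Hamzaoui \cite{EH}, who showed that the observation error
decreases when sensors are added or enlarged. Observation of the heat equation
from very small sets has also been studied \cite{BM,GLMO}, but there the output is
the restriction of the state to the set, rather than finitely many averages. We are
not aware of an earlier geometric threshold for finitely many zonal sensors.

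Here we obtain such a threshold. Let $d$ be the distance defined by the diffusion
coefficients. Suppose that $p$ sensors are carried by balls of radii
$\rho_1,\dots,\rho_p$ whose centers lie in a connected open set
$U\subset\Omega\setminus\omega$. We show in Theorem~\ref{th:main} that, if
\begin{equation}
\label{G}
\rho_1+\dots+\rho_p>\ell(U):=\sup_{x\in\Omega}d(x,U),
\end{equation}
then generic distributions on these balls are gradient $\omega$-strategic, in the
sense of Definition~\ref{def:str}. The condition involves neither the spectrum nor
the distance between the sensors and $\omega$. It cannot be weakened in general:
in each dimension $n\ge2$ there is a system for which every choice of
distributions fails as soon as \eqref{G} fails, including the case of equality
(Theorem~\ref{th:no}).

The proof rests on a factorization $\cos(L\xi)=\Phi_1(\xi)\cdots\Phi_p(\xi)$,
in which $\Phi_i$ has exponential type less than $\rho_i$. The $i$th sensor
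is designed to make one stationary measurement at each zero of $\Phi_i$. Together,
these frequencies form the Fourier spectrum of a time-periodic wave, to which
Tataru's unique continuation theorem \cite{Tat} applies when $L>\ell(U)$.

Several ingredients come from earlier work. The localization of functions of an
elliptic operator by finite propagation speed follows \cite{CGT}. Countably many
experiments are packed into a single time-dependent input in \cite{HLYZ,KLLY};
we do something similar with a time-independent sensor. Our inductive choice of
blocks is the usual device for building universal series \cite{GE}.
Lemma~\ref{lem:tail} is a uniqueness result for a multi-frequency source problem,
a subject for which we refer to \cite{ACTV}.

The paper is arranged as follows. Section~\ref{sec:2} contains the setting and
three preliminary lemmas. In Section~\ref{sec:3} we construct initial states
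that are invisible to sensors which are too few or too small. The sufficiency of
\eqref{G} is proved in Section~\ref{sec:4} and is used for reconstruction in
Section~\ref{sec:5}. Section~\ref{sec:6} gives two applications on the square,
and Section~\ref{sec:7} lists the questions that remain open.

% -----------------------------------------

\section{Problem Statement and Preliminary Results}
\label{sec:2}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with Lipschitz
boundary. Let $a$ be a real, symmetric and uniformly positive definite matrix with
entries in $C^1(\overline\Omega)$, and let $A=\operatorname{div}(a\nabla\,\cdot)$
be the self-adjoint operator in $L^2(\Omega)$ with form domain $H^1_0(\Omega)$.
Function spaces are real. We denote by $0<\lambda_1<\lambda_2<\cdots$ the
distinct eigenvalues of $-A$, by $r_j$ their multiplicities, and by $\Pi_j$ the
orthogonal projections onto the eigenspaces. We put $P=(-A)^{1/2}$ and
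$\mu_j=\sqrt{\lambda_j}$. Comparison with the Laplacian on a cube gives
\begin{equation}
\label{weyl}
j\le C\mu_j^n .
\end{equation}

For $s\in\R$, let $X^s$ be the space with norm $\|v\|_s=\|(1+P)^sv\|_{L^2}$, so
that $X^1=H^1_0(\Omega)$ and $X^{-1}=H^{-1}(\Omega)$. We write
$X^\infty=\bigcap_sX^s$ and $X^{-\infty}=\bigcup_sX^s$, and
$\langle\cdot,\cdot\rangle$ stands for the duality that extends the $L^2$ product.
If $F(\mu_j)$ grows at most polynomially in $\mu_j$, then
$F(P)=\sum_jF(\mu_j)\Pi_j$ acts on $X^\infty$ and on $X^{-\infty}$.

The distance $d(x,y)$ is the infimum of
$\int(a(\gamma)^{-1}\gamma'\cdot\gamma')^{1/2}$ over piecewise $C^1$ paths
$\gamma$ in $\Omega$ from $x$ to $y$. Since $\Omega$ is a bounded Lipschitz domain,
$d$ is equivalent to the Euclidean distance. We set
$B(x,\rho)=\{y\in\Omega: d(x,y)<\rho\}$.

For $\alpha\in\,]0,1]$ and $T>0$, we consider the system
\begin{equation}
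\label{sys}
\left\{\begin{array}{ll}
{}^C\mathcal{D}_{0^+}^{\alpha}u=Au & \text{in }\Omega\times]0,T],\\
u=0 & \text{on }\partial\Omega\times]0,T],\\
u(\cdot,0)=u_0\in H^1_0(\Omega), &
\end{array}\right.
\end{equation}
where ${}^C\mathcal{D}_{0^+}^{\alpha}$ is the Caputo derivative. Its mild solution
is $u(t)=\mathcal S_\alpha(t)u_0=\sum_jE_\alpha(-\lambda_jt^\alpha)\Pi_ju_0$.
The Mittag--Leffler function satisfies $|E_\alpha(-\zeta)|\le C/(1+|\zeta|)$ for
$|\arg\zeta|\le\pi/4$ \cite[Theorem~1.6]{Pod}, and hence
\begin{equation}
\label{ML}
|E_\alpha(-\lambda_jt^\alpha)|\le C\mu_j^{-1}|t|^{-\alpha/2},
\qquad |\arg t|\le\pi/4 .
\end{equation}
A zonal sensor is a pair $(D,f)$, with $D\subset\Omega$ and $f\in L^2(D)$ extended
by zero. The function $f$ is its distribution. The output of $p$ sensors is
\begin{equation}
\label{out}
z(t)=(\mathcal K_\alpha u_0)(t)
=\big(\langle\mathcal S_\alpha(t)u_0,f_i\rangle\big)_{1\le i\le p},
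\qquad 0\le t\le T .
\end{equation}

Let $\omega\subset\Omega$ be measurable. As in \cite{ZET}, we put
$H_\alpha z=(\nabla\mathcal K_\alpha^*z)|_\omega$. This operator is bounded from
$L^2(0,T;\R^p)$ to $L^2(\omega)^n$, because
$\sup_j\lambda_j\int_0^TE_\alpha(-\lambda_jt^\alpha)^2dt<\infty$. The last bound
follows from \eqref{ML} if $\alpha<1$ and is immediate if $\alpha=1$. For
$y\in L^2(\omega)^n$, define $w_y\in H^{-1}(\Omega)$ by
$\langle w_y,h\rangle=\int_\omega y\cdot\nabla h$. Then
\[
(H_\alpha^*y)(t)=\big(\langle w_y,\mathcal S_\alpha(t)f_i\rangle\big)_{1\le i\le p}.
\]

\begin{definition}
\label{def:str}
The sensors $(D_i,f_i)_{1\le i\le p}$ are gradient $\omega$-strategic if the
range of $H_\alpha$ is dense in $\{(\nabla h)|_\omega:h\in H^1_0(\Omega)\}$ for
the norm of $L^2(\omega)^n$. Equivalently, $H_\alpha^*y=0$ implies $w_y=0$.
\end{definition}

\begin{remark}
In \cite{ZET}, density in all of $L^2(\omega)^n$ is required. This never holds
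when $n\ge2$ and $\omega$ has interior points. Indeed, for a test function $\psi$
supported in $\omega$, the field $y=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$
has $w_y=0$. Definition~\ref{def:str} asks for the largest closure that the range
can have, and it suffices for reconstruction (Theorem~\ref{th:hum}).
\end{remark}

The first lemma removes $\alpha$ and $T$ from the problem. Its proof is the
standard one; compare \cite{SY}.

\begin{lemma}
\label{lem:out}
Let $w\in H^{-1}(\Omega)$ and $f\in L^2(\Omega)$. Then
$\langle w,\mathcal S_\alpha(t)f\rangle=0$ for almost every $t\in\,]0,T[$ if,
and only if, $\langle w,\Pi_jf\rangle=0$ for all $j$.
\end{lemma}

\begin{proof}
The numbers $c_j=\langle w,\Pi_jf\rangle$ satisfy $\sum|c_j|/\mu_j<\infty$.
By \eqref{ML}, the function $\sum c_jE_\alpha(-\lambda_jt^\alpha)$ is analytic for
$t>0$, and its Laplace transform can be computed term by term. If it vanishes on
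$]0,T[$, we get $\sum_jc_j/(s^\alpha+\lambda_j)=0$ for all $s>0$. The meromorphic
function $\sum_jc_j/(\sigma+\lambda_j)$ is then zero, and so are its residues
$c_j$. The converse is clear.
\end{proof}

\begin{remark}
We use Lemma~\ref{lem:out} in place of \cite[Theorem~16 and Corollary~17]{ZET}.
Those criteria pair the sensor with derivatives of the eigenfunctions, and they
need to be corrected. For $A=\partial_x^2$ on $]0,1[$, the function
$f=\sin\pi x+\sin2\pi x$ has a nonzero product with the derivative of every
eigenfunction, although $H_\alpha$ has rank at most two.
\end{remark}

For $b>0$, let $PW_b$ be the set of even entire functions $F$, real on $\R$, such
that $|F(\xi)|\le C(1+|\xi|)^Ne^{b|\im\xi|}$ for some $C$ and $N$. For an open set
$V\subset\Omega$, let $\T(V)$ be the space of elements of $X^\infty$ with compact
support in $V$. This space is stable under $P^2=-A$. We fix an even function
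$\beta\in C_c^\infty(]-1,1[)$ with integral one, and write
$\widehat\beta(\xi)=\int\beta(t)\cos(t\xi)\,dt$.

\begin{lemma}[Finite propagation speed, cf.\ \cite{CGT}]
\label{lem:speed}
\leavevmode
\begin{enumerate}
\item If $h\in X^\infty$ vanishes outside $S\subset\Omega$ and $F\in PW_b$, then
$F(P)h$ vanishes on $\{d(\cdot,S)>b\}$.
\item An element of $H^{-1}(\Omega)$ vanishes in an open set $V$ if, and only if,
it annihilates $\T(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h\in X^2$ vanish outside $S$, and put $v(t)=\cos(tP)h$ and
$\theta=d(\cdot,S)$. We have $a\nabla\theta\cdot\nabla\theta\le1$ almost
everywhere. For $\sigma>0$, it follows that
\[
\frac{d}{dt}\int_\Omega e^{\sigma(\theta-t)}(v_t^2+a\nabla v\cdot\nabla v)
=-\sigma\int_\Omega e^{\sigma(\theta-t)}
(v_t^2+a\nabla v\cdot\nabla v+2v_t\,a\nabla v\cdot\nabla\theta)\le0 .
\]
At $t=0$, the weighted energy does not depend on $\sigma$. Letting
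$\sigma\to\infty$, we find $v_t=0$, and then $v=0$, on $\{\theta>|t|\}$.

By the Paley--Wiener theorem,
$F(\xi)\widehat\beta(\eta\xi)=\int\psi(t)\cos(t\xi)\,dt$ with $\psi$ smooth and
supported in $[-b-\eta,b+\eta]$. We substitute $P$ for $\xi$ and let $\eta\to0$
to get the first assertion. If $h\in C_c^\infty(V)\subset X^2$, then
$\widehat\beta(\eta P)h$ belongs to $\T(V)$ for small $\eta$ and tends to $h$ in
$H^1_0(\Omega)$. Since also $\T(V)\subset H^1_0(V)$, the second assertion follows.
\end{proof}

We shall use two published unique continuation theorems, both valid for
$C^1$ coefficients.
\begin{itemize}
\item[(E)] If $U\subset\Omega$ is open and connected, and $v\in H^1_{loc}(U)$
solves $(A+k^2)v=0$ and vanishes on a nonempty open subset, then $v=0$ in $U$
\cite[Theorem~17.2.6]{Hor}.
\item[(W)] Let $v\in H^1_{loc}$ solve $v_{tt}=Av$ near
$(t_0,x_0)\in\R\times\Omega$. Let $\Psi$ be smooth, with $\Psi=0$ and
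$\Psi_t^2\ne a\nabla\Psi\cdot\nabla\Psi$ at $(t_0,x_0)$. If $v=0$ on $\{\Psi>0\}$
near this point, then $v=0$ in a neighborhood of it
(Tataru \cite{Tat}; see also \cite[Section~1]{BKL}).
\end{itemize}
The global form of (W) is well known. We include a proof at our level of regularity.

\begin{lemma}
\label{lem:uc}
Let $w_0,w_1\in X^{-\infty}$ and $W(t)=\cos(tP)w_0+P^{-1}\sin(tP)w_1$. Let
$V\subset\Omega$ be open and nonempty, and suppose that $\langle W(t),h\rangle=0$
for $|t|<L$ and $h\in\T(V)$. Then, for $0<\eta<L$, the functions
$\widehat\beta(\eta P)w_0$ and $\widehat\beta(\eta P)w_1$ vanish on
$\{d(\cdot,V)<L-\eta\}$.
\end{lemma}

\begin{proof}
Put $L'=L-\eta$. The function $v=\widehat\beta(\eta P)W$ is the convolution in
time of $W$ with $\eta^{-1}\beta(\cdot/\eta)$. It belongs to
$C^\infty(\R;X^\infty)$, solves $v_{tt}=Av$, and vanishes on $]-L',L'[\times V$.
Let $Z$ be its support in $\R\times\Omega$. For $\varepsilon>0$, define
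\[
\theta(x)=\min\Big(L',\ \inf\big\{\sqrt{t^2+\varepsilon^2}:(t,x)\in Z\big\}\Big).
\]
This function is lower semicontinuous and equals $L'$ on $V$.

Suppose that $\phi$ is smooth, $\phi\le\theta$ near $x_0$,
$\phi(x_0)=\theta(x_0)$ and $\nabla\phi(x_0)\ne0$. Then $\theta(x_0)<L'$, so there
is $(t_0,x_0)\in Z$ with $\sqrt{t_0^2+\varepsilon^2}=\phi(x_0)$. Near this point,
$v$ vanishes where $\phi(x)>\sqrt{t^2+\varepsilon^2}$. By (W),
\begin{equation}
\label{touch}
a(x_0)\nabla\phi(x_0)\cdot\nabla\phi(x_0)=\frac{t_0^2}{t_0^2+\varepsilon^2}\le1 .
\end{equation}

Fix $x_*\in\Omega$ and $\kappa>1$, and put
$|\xi|_*=(a(x_*)^{-1}\xi\cdot\xi)^{1/2}$. Choose $r>0$ such that
$\{|x-x_*|_*\le3r\}$ lies in $\Omega$ and $a(x)>\kappa^{-2}a(x_*)$ on this set.
Let $\gamma$ be smooth and convex on $[0,2r[$, equal to $\kappa s$ for $s\le r$,
and unbounded. For $|y-x_*|_*<r$, the function $\theta(x)+\gamma(|x-y|_*)$ attains
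its minimum. Since $\gamma'\ge\kappa$, a minimum point other than $y$ would
contradict \eqref{touch}. Thus $\theta(y)\le\theta(x)+\kappa|x-y|_*$ whenever
$|x-y|_*\le r$.

As $x_*$ and $\kappa$ are arbitrary, integration along paths gives
$|\theta(x)-\theta(y)|\le d(x,y)$. If $d(x,V)<L'-\varepsilon$, we obtain
$\theta(x)>\varepsilon$, so $(0,x)\notin Z$. Therefore $v(0)$ and $v_t(0)$ vanish
near $x$. We conclude by letting $\varepsilon\to0$.
\end{proof}

% -----------------------------------------

\section{A Counterexample at and below the Threshold}
\label{sec:3}

In this section, $(\Omega,A)$ is one of the following \emph{model systems}.
\begin{itemize}
\item For $n\ge3$, $\Omega$ is the unit ball and $A=\Delta$. We put $R=1$ and $c_0=0$.
\item For $n=2$, $A$ is the Laplace--Beltrami operator of the unit hemisphere,
with polar coordinates $(\theta,\phi)$ and $\theta<\pi/2$. We put $R=\pi/2$ and
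$c_0=1/4$. In the area-preserving coordinates
$x=2\sin(\theta/2)(\cos\phi,\sin\phi)$, the domain is a disc and
$A=\operatorname{div}(a\nabla\,\cdot)$ with $a\in C^\infty(\overline\Omega)$.
The distance $d$ is the spherical one.
\end{itemize}
In both cases $\Omega=B(0,R)$. Given $0<\ell<R$, we take
\begin{equation}
\label{model}
U=B(0,R-\ell),\qquad \omega=\Omega\setminus U,\qquad D_i=B(0,\rho_i),
\end{equation}
so that $\ell(U)=\ell$. We first record what is needed from separation of variables.

\begin{lemma}
\label{lem:sep}
For each $p$, there are functions $\psi_s(k,x)$, $0\le s\le p$, smooth in
$x\in\overline\Omega$, even and entire in $k$, and real for real $k$, with the
following properties.
\begin{enumerate}
\item $(A+k^2-c_0)\psi_s=0$ in $\Omega$, and $\psi_s(k,x)=\Theta(k)Y_s(x)$ on
$\partial\Omega$, where $Y_s$ is smooth and $\Theta$ is an entire function
independent of $s$.
\item $|\psi_s(k,x)|\le C(1+|k|)^{-3}e^{d(0,x)|\im k|}$.
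\item The positive zeros $\kappa_1<\kappa_2<\cdots$ of $\Theta$ are simple, and
$\kappa_l/l\to\pi/R$. For large $l$, the functions
$\psi_0(\kappa_l,\cdot),\dots,\psi_p(\kappa_l,\cdot)$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
If $n\ge3$, we can choose linearly independent homogeneous harmonic polynomials
$Y_0,\dots,Y_p$ of the same degree $m\ge3$. With $\nu=m+(n-2)/2$, set
\[
\Theta(k)=k^{-\nu}J_\nu(k),\qquad \psi_s(k,x)=\Theta(k|x|)\,Y_s(x).
\]
Properties 1 and 3 are classical. Property 2 follows from
$|\Theta(\zeta)|\le C(1+|\zeta|)^{-m}e^{|\im\zeta|}$ and
$|x|/(1+|k||x|)\le1/(1+|k|)$.

If $n=2$, we use the Ferrers functions. By \cite[14.5.1 and 14.12.1]{DLMF},
\begin{align}
\mathsf P^{-m}_{k-1/2}(0)
&=\frac{2^{-m}\sqrt\pi}{\Gamma(\frac{m+k}2+\frac34)\,\Gamma(\frac{m-k}2+\frac34)},
\label{fer1}\\
\mathsf P^{-m}_{k-1/2}(\cos\theta)
&=C_m(\sin\theta)^{-m}\int_{-\theta}^{\theta}\cos(kt)\,(\cos t-\cos\theta)^{m-1/2}dt .
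\label{fer2}
\end{align}
Put $m_s=3+2s$, $Y_s=\cos(m_s\phi)$ and
\[
\psi_s=\mathsf P^{-m_s}_{k-1/2}(\cos\theta)\,\cos(m_s\phi)
\prod_{0\le l<s}\big((m_l+\tfrac32)^2-k^2\big).
\]
Formula \eqref{fer1} gives
$\mathsf P^{-m}_{k-1/2}(0)=((m+\frac32)^2-k^2)\,\mathsf P^{-m-2}_{k-1/2}(0)$.
Hence property 1 holds with $\Theta(k)=\mathsf P^{-3}_{k-1/2}(0)$. The positive
zeros of $\Theta$ are $\kappa_l=2l+5/2$, and they are simple. The angular factors
are distinct, so property 3 holds too.

In \eqref{fer2}, substitute $t=\theta\sigma$. We have
$\cos\theta\sigma-\cos\theta=\theta^2(1-\sigma^2)g(\theta,\sigma)$, with $g$ smooth
and positive on $[0,\pi/2]\times[-1,1]$. Integrating by parts $m$ times when
$|k|\theta\ge1$, we obtain
\[
|\mathsf P^{-m}_{k-1/2}(\cos\theta)|
\le C\theta^m(1+|k|\theta)^{-m}e^{\theta|\im k|}
\le C'(1+|k|)^{-m}e^{\theta|\im k|}.
\]
Since $m_s-2s=3$, property 2 follows.
\end{proof}

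\begin{theorem}
\label{th:no}
Consider a model system with the sets \eqref{model}, and suppose that
$\rho_1+\dots+\rho_p\le\ell$. For every choice of $f_i\in L^2(D_i)$, there is a
nonzero $u_0\in H^1_0(\Omega)$ that vanishes outside $\omega$ and has zero output
for all $\alpha$ and $T$. Moreover, the sensors are not gradient $\omega$-strategic.
\end{theorem}

\begin{proof}
Consider the $p\times(p+1)$ matrix of entire functions
$F_{is}(k)=\int_{D_i}f_i\,\psi_s(k,\cdot)$. The entries of its $i$th row are
bounded by $C(1+|k|)^{-3}e^{\rho_i|\im k|}$. We claim that there are even entire
functions $M_0,\dots,M_p$, real on $\R$ and not all zero, such that
\begin{equation}
\label{minors}
\sum_{s=0}^pF_{is}M_s=0\quad(1\le i\le p),\qquad
|M_s(k)|\le C(1+|k|)^{-3}e^{\ell|\im k|}.
\end{equation}
If the matrix is zero, take $M_s(k)=\widehat\beta(\ell k)$. Otherwise, let $r\ge1$
be the largest order of a minor that is not identically zero, and adjoin one more
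column to such a minor. We take for the $M_s$ the signed minors of order $r$ of the
resulting $r\times(r+1)$ matrix, and zero for the remaining indices. The relations
in \eqref{minors} hold because all determinants of order $r+1$ vanish. The bound
holds because $\sum\rho_i\le\ell$.

In the model systems, $X^2=H^2(\Omega)\cap H^1_0(\Omega)$. Hence the conormal
derivative defines elements $\zeta_s\in X^{-2}$ by
$\langle\zeta_s,h\rangle=\int_{\partial\Omega}Y_s\,\partial_{\nu_A}h$. Put
$\widetilde M_s(\xi)=M_s(\sqrt{\xi^2+c_0})$. If $k^2=\xi^2+c_0$, then one of
$|k\pm\xi|$ is at most $\sqrt{c_0}$. Thus $\widetilde M_s\in PW_\ell$ and
$\widetilde M_s(\xi)=O(|\xi|^{-3})$ on $\R$, so that
\[
u_0:=\sum_{s=0}^p\widetilde M_s(P)\zeta_s\in X^1=H^1_0(\Omega).
\]
For $h\in\T(U)$, Lemma~\ref{lem:speed} shows that $\widetilde M_s(P)h$ vanishes
near $\partial\Omega$. It follows that $\langle u_0,h\rangle=0$, and so $u_0=0$ in $U$.

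Let $\varphi$ be an eigenfunction for $\lambda_j$, and put
$\kappa=\sqrt{\lambda_j+c_0}$. For real $k$, Green's formula gives
\[
(k^2-\kappa^2)\langle\psi_s(k,\cdot),\varphi\rangle
=\Theta(k)\langle\zeta_s,\varphi\rangle .
\]
If $\Theta(\kappa)\ne0$, we take $k=\kappa$ and find $\Pi_ju_0=0$. If
$\Theta(\kappa)=0$, then $\psi_s(\kappa,\cdot)$ belongs to the eigenspace, and
differentiation at $k=\kappa$ yields
\begin{equation}
\label{proj}
\Pi_ju_0=\frac{2\kappa}{\Theta'(\kappa)}\sum_{s=0}^pM_s(\kappa)\psi_s(\kappa,\cdot).
\end{equation}
In both cases $\langle\Pi_ju_0,f_i\rangle=0$, by \eqref{minors}. The output is
therefore zero.

Suppose that $u_0=0$. For large $l$, the number $\kappa_l^2-c_0$ is an eigenvalue,
and \eqref{proj} with Lemma~\ref{lem:sep} gives $M_s(\pm\kappa_l)=0$ for all $s$.
Choose $M_s\not\equiv0$, and let $N(t)$ count its zeros in $|k|\le t$. Then
$N(t)\ge(2R/\pi+o(1))t$. On the other hand, Jensen's formula and \eqref{minors} give
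\[
\int_1^t\frac{N(\sigma)}{\sigma}\,d\sigma\le\frac{2\ell}{\pi}\,t+O(\log t).
\]
This contradicts $\ell<R$, so $u_0\ne0$.

Finally, the field $y=(a\nabla u_0)|_\omega$ satisfies $w_y=-Au_0\ne0$ and
$\langle w_y,\Pi_jf_i\rangle=\lambda_j\langle\Pi_ju_0,f_i\rangle=0$. Hence
$H_\alpha^*y=0$, and the sensors are not strategic.
\end{proof}

% -----------------------------------------

\section{Gradient Strategic Sensors with Prescribed Supports}
\label{sec:4}

We return to a general pair $(\Omega,A)$. We fix points $x_i\in\Omega$ and radii
$\rho_i>0$, $1\le i\le p$, and set
\[
D_i=B(x_i,\rho_i),\qquad \mathcal F=L^2(D_1)\times\dots\times L^2(D_p).
\]
The balls may overlap or coincide.

\begin{definition}
A set $U\subset\Omega$ is admissible if it is open and connected, contains
$x_1,\dots,x_p$, and satisfies \eqref{G}. An element $f\in\mathcal F$ is
$U$-complete if
\[
\T(U)+\operatorname{span}\{\Pi_jf_i: j\ge1,\ 1\le i\le p\}
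\]
is dense in $H^1_0(\Omega)$.
\end{definition}

By Lemma~\ref{lem:speed}, $f$ is $U$-complete exactly when the only
$w\in H^{-1}(\Omega)$ that vanishes in $U$ and annihilates every $\Pi_jf_i$ is $w=0$.

Let $U$ be a fixed admissible set. Choose $0<\varepsilon<\min_i\rho_i$ such that
$B(x_i,\varepsilon)\subset U$ for all $i$ and $\sum\rho_i-p\varepsilon>\ell(U)$.
For integers $N,j\ge1$, the set of $\tau\in\,]0,\varepsilon[$ with
$|\cos(N\tau\mu_j)|<j^{-2}$ has measure at most $Cj^{-2}$. Only countably many
$\tau$ make one of these cosines vanish. By the Borel--Cantelli lemma, we can
therefore fix $\tau\in\,]0,\varepsilon[$ such that
\begin{equation}
\label{dio}
\inf_{j\ge1}\ j^2|\cos(N\tau\mu_j)|>0\qquad\text{for every integer }N\ge1 .
\end{equation}
Choose integers $N_i\ge1$ with $\rho_i-\varepsilon<N_i\tau<\rho_i$, and put
\[
b_i=N_i\tau,\qquad V_i=B(x_i,\rho_i-b_i)\subset U,\qquad
N=\sum_iN_i,\qquad L=N\tau>\ell(U).
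\]
The factorization of the Chebyshev polynomial of degree $N$ reads
\[
\cos(L\xi)=2^{N-1}\prod_{l=1}^N\Big(\cos(\tau\xi)-\cos\frac{(2l-1)\pi}{2N}\Big).
\]
We distribute the factors into groups of sizes $N_1,\dots,N_p$ and obtain
\[
\cos(L\xi)=\Phi_1(\xi)\cdots\Phi_p(\xi),\qquad \Phi_i\in PW_{b_i}.
\]
The zeros of $\cos(L\xi)$ are simple and equal to $\pm k_m$, where
$k_m=(m-\frac12)\pi/L$ and $m\ge1$. Thus $k_m$ is a zero of exactly one factor,
which we call $\Phi_{i(m)}$. We write $I_i=\{m:i(m)=i\}$. By \eqref{dio}, no
$\mu_j$ is a zero of any $\Phi_i$, and we can define
\[
\mathcal R_m=(P^2-k_m^2)^{-1},\qquad
\Phi_{i,m}(\xi)=\frac{\Phi_i(\xi)}{\xi^2-k_m^2}\quad(m\in I_i).
\]
Since $\Phi_{i,m}\in PW_{b_i}$, Lemma~\ref{lem:speed} shows that
\begin{equation}
\label{supp}
\Phi_i(P)\mathcal R_mh=\Phi_{i,m}(P)h\in L^2(D_i)
\qquad\text{for } m\in I_i,\ h\in\T(V_i).
\end{equation}

The next lemma is where condition \eqref{G} enters.

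\begin{lemma}
\label{lem:tail}
For every integer $M\ge0$, the space
\[
\T(U)+\operatorname{span}\{\mathcal R_mh: m>M,\ h\in\T(V_{i(m)})\}
\]
is dense in $H^1_0(\Omega)$.
\end{lemma}

\begin{proof}
Let $w\in H^{-1}(\Omega)$ annihilate this space. Then $w=0$ in $U$. For $m>M$, the
function $v_m=\mathcal R_mw\in H^1_0(\Omega)$ solves $(A+k_m^2)v_m=0$ in $U$ and
vanishes in $V_{i(m)}$. By (E), it vanishes in $U$.

Put $q(\lambda)=\prod_{m\le M}(\lambda-k_m^2)$. By \eqref{weyl} and \eqref{dio},
$1/\cos(L\mu_j)$ grows at most polynomially in $\mu_j$. We may thus define
\[
w_1=\cos(LP)^{-1}q(P^2)w\in X^{-\infty},\qquad W(t)=P^{-1}\sin(tP)w_1 .
\]
Because $\cos(k_mL)=0$, two integrations by parts give
\[
\int_0^L\frac{\sin(t\mu_j)}{\mu_j\cos(L\mu_j)}\,\sin(k_mt)\,dt
=\frac{(-1)^m}{\mu_j^2-k_m^2}.
\]
Let $h\in\T(U)$. The eigenfunction expansion of $\langle W(t),h\rangle$ converges
uniformly in $t$, and hence
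\[
\int_0^L\langle W(t),h\rangle\sin(k_mt)\,dt
=(-1)^m\langle w,\mathcal R_mq(P^2)h\rangle .
\]
For $m>M$, the last bracket equals $\langle v_m,q(P^2)h\rangle=0$. For $m\le M$,
the operator $\mathcal R_mq(P^2)$ is a polynomial in $P^2$. It preserves $\T(U)$,
so the bracket is again zero.

The functions $\sin(k_mt)$ form an orthogonal basis of $L^2(0,L)$, and $W$ is odd.
Therefore $\langle W(t),h\rangle=0$ for $|t|<L$. By Lemma~\ref{lem:uc},
$\widehat\beta(\eta P)w_1=0$ in all of $\Omega$ whenever $0<\eta<L-\ell(U)$.
Letting $\eta\to0$ gives $w_1=0$. Since $q(\lambda_j)\ne0$ for every $j$, we
conclude that $w=0$.
\end{proof}

Let $\mathcal F_0\subset\mathcal F$ be the space of all $f^0$ of the form
\begin{equation}
\label{F0}
f_i^0=\sum_{m\in I_i,\ m\le M_0}\Phi_{i,m}(P)h_m,
\qquad M_0\ge0,\quad h_m\in\T(V_{i(m)}).
\end{equation}

\begin{proposition}
\label{prp:build}
Every $f^0\in\mathcal F_0$ is a limit in $\mathcal F$ of $U$-complete elements
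whose components belong to $X^\infty$.
\end{proposition}

\begin{proof}
Write $f^0$ as in \eqref{F0}, and let $\delta>0$. Let $(g_\nu)_{\nu\ge1}$ be a
sequence in which each element of a countable dense subset of $H^1_0(\Omega)$
occurs infinitely often. Applying Lemma~\ref{lem:tail} repeatedly, we find integers
$M_0<M_1<\cdots$, functions $e_\nu\in\T(U)$, and functions
$\tilde h_m\in\T(V_{i(m)})$ for $m>M_0$, such that
\begin{equation}
\label{block}
\Big\|g_\nu-e_\nu-\sum_{M_{\nu-1}<m\le M_\nu}\mathcal R_m\tilde h_m\Big\|_1<\frac1\nu .
\end{equation}
For $m>M_0$, let $h_m$ be a positive multiple of $\tilde h_m$ that satisfies
$\|\mathcal R_mh_m\|_m\le\delta e^{-m}$. We define
\[
G_i=\sum_{m\in I_i}\mathcal R_mh_m,\qquad f_i=\Phi_i(P)G_i .
\]
The series converges in every $X^s$, so $G_i$ and $f_i$ belong to $X^\infty$. By
\eqref{supp}, $f_i\in L^2(D_i)$. Moreover,
$\|f_i-f_i^0\|_0\le\delta\sup_\R|\Phi_i|$. It remains to show that $f$ is
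$U$-complete.

Let $w\in H^{-1}(\Omega)$ vanish in $U$ and annihilate every $\Pi_jf_i$. Since
$\Pi_jf_i=\Phi_i(\mu_j)\Pi_jG_i$ and $\Phi_i(\mu_j)\ne0$, it annihilates every
$\Pi_jG_i$. Consequently, $\langle w,P^{2l}G_i\rangle=0$ for all integers $l\ge0$.
Put $\gamma_m=\langle w,\mathcal R_mh_m\rangle$, so that $\gamma_m=O(e^{-m})$. The
operator $(P^{2l}-k_m^{2l})\mathcal R_m$ is a polynomial in $P^2$ and maps $h_m$
into $\T(U)$. Thus $\langle w,P^{2l}\mathcal R_mh_m\rangle=k_m^{2l}\gamma_m$, and
we get
\[
\sum_{m\ge1}k_m^{2l}\gamma_m=\sum_{i=1}^p\langle w,P^{2l}G_i\rangle=0,
\qquad l\ge0 .
\]
The function $\sum_m\gamma_m\cos(k_mt)$ is analytic in a strip around $\R$, and all
its derivatives vanish at $t=0$. It is therefore zero. By orthogonality in
$L^2(0,L)$, every $\gamma_m$ is zero.

It follows that $\langle w,\mathcal R_m\tilde h_m\rangle=0$ for $m>M_0$. Then
\eqref{block} gives $|\langle w,g_\nu\rangle|\le\|w\|_{-1}/\nu$ for all $\nu$. By
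the choice of $(g_\nu)$, this implies $w=0$.
\end{proof}

Taking $f^0=0$ already gives the existence of suitable sensors. To see that they
are generic, we use the Lagrange interpolation series for functions of sine type
\cite{Lev}, which is elementary in the present case.

\begin{lemma}
\label{lem:dense}
The space $\mathcal F_0$ is dense in $\mathcal F$.
\end{lemma}

\begin{proof}
Fix $i$, and let $v\in L^2(D_i)$ be orthogonal to $\Phi_{i,m}(P)h$ for all
$m\in I_i$ and $h\in\T(V_i)$. We have to show that $v=0$.

Let $\psi\in C_c^\infty(]-b_i,b_i[)$ be even, and put
$F(\xi)=\int\psi(t)\cos(t\xi)\,dt$. Consider the squares
$\max(|\operatorname{Re}\zeta|,|\im\zeta|)=2\pi l/\tau$, for integers $l\ge1$.
On their vertical sides, $\cos(\tau\zeta)=\cosh(\tau\im\zeta)$. On their horizontal
sides, $|\cos(\tau\zeta)|\ge\sinh(2\pi l)$. The Chebyshev roots lie in $]-1,1[$, so
$|\Phi_i(\zeta)|\ge c\,e^{b_i|\im\zeta|}$ on all these squares. Hence $F/\Phi_i$
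tends to zero uniformly on them as $l\to\infty$. The residue theorem, applied to
$F(\zeta)/(\Phi_i(\zeta)(\zeta-\xi))$, gives
\[
F(\xi)=\sum_{m\in I_i}\frac{2k_mF(k_m)}{\Phi_i'(k_m)}\,\Phi_{i,m}(\xi).
\]
This series converges uniformly on $\R$. Indeed, $F(k_m)$ decays rapidly,
$|\Phi_i'(k_m)|$ is bounded below by periodicity, and
$\sup_\R|\Phi_{i,m}|\le k_m^{-1}\sup_\R|\Phi_i'|$.

We deduce that
$\int\psi(t)\langle\cos(tP)v,h\rangle\,dt=\langle v,F(P)h\rangle=0$ for every such
$\psi$ and every $h\in\T(V_i)$. Since $\langle\cos(tP)v,h\rangle$ is even in $t$,
it vanishes for $|t|<b_i$. Lemma~\ref{lem:uc}, with $\eta\to0$, shows that $v=0$
on $\{d(\cdot,V_i)<b_i\}$. This set contains $D_i$, because $d$ is a length distance.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{th:main}
Let $\Omega$ and $A$ be as in Section~\ref{sec:2}, and let $D_i=B(x_i,\rho_i)$,
$1\le i\le p$. There is a dense $G_\delta$ subset $\mathcal G$ of
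$L^2(D_1)\times\dots\times L^2(D_p)$, depending only on $A$ and on the balls, with
the following property. Let $\omega\subset\Omega$ be measurable, and suppose that
some connected open set $U\subset\Omega\setminus\omega$ contains $x_1,\dots,x_p$
and satisfies
\[
\rho_1+\dots+\rho_p>\sup_{x\in\Omega}d(x,U).
\]
Then the sensors $(D_i,f_i)_{1\le i\le p}$ are gradient $\omega$-strategic for
every $f\in\mathcal G$, every $\alpha\in\,]0,1]$ and every $T>0$.
\end{theorem}

\begin{proof}
For an admissible $U$, let $\mathcal G_U$ be the set of $U$-complete elements of
$\mathcal F$. It is dense, by Proposition~\ref{prp:build} and
Lemma~\ref{lem:dense}. Given $g\in H^1_0(\Omega)$ and $l\ge1$, consider the set of
$f$ for which some finite sum $e+\sum c_{ij}\Pi_jf_i$, with $e\in\T(U)$, is at
distance less than $1/l$ from $g$. This set is open, since each $\Pi_j$ is
continuous from $L^2(\Omega)$ to $H^1_0(\Omega)$. Intersecting over $l$, and over
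$g$ in a countable dense set, we see that $\mathcal G_U$ is a $G_\delta$.

Let $\mathcal U$ be the countable family of admissible sets that are finite unions
of Euclidean balls with rational centers and radii. By Baire's theorem,
$\mathcal G=\bigcap_{U'\in\mathcal U}\mathcal G_{U'}$ is a dense $G_\delta$.

Every admissible $U$ contains a member of $\mathcal U$. To see this, put
$\sigma=\sum\rho_i-\ell(U)>0$. Take a finite subset of $U$ that contains the $x_i$
and is $\sigma/2$-dense in $U$, and join its points by paths in $U$. Cover the
resulting compact connected set by finitely many rational balls that meet it and
lie in $U$. Their union $U'$ is connected and has $\ell(U')\le\ell(U)+\sigma/2$,
so $U'\in\mathcal U$. As $\T(U')\subset\T(U)$, every $f\in\mathcal G$ is
$U$-complete.

Now let $\omega$ and $U$ be as in the statement, let $f\in\mathcal G$, and suppose
that $H_\alpha^*y=0$. The distribution $w_y$ vanishes in $U$, and by
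Lemma~\ref{lem:out} it annihilates every $\Pi_jf_i$. Hence $w_y=0$.
\end{proof}

\begin{remark}
For a fixed $U$, Proposition~\ref{prp:build} provides strategic distributions in
$X^\infty$. By interior elliptic regularity, they are smooth in $\Omega$ when $a$
is smooth. By Lemma~\ref{lem:dense}, they can be taken as close in $L^2$ as we
wish to the indicator functions of the balls.
\end{remark}

\begin{corollary}
\label{cor}
\leavevmode
\begin{enumerate}
\item Let $x\in\Omega\setminus\overline\omega$, let $U$ be the component of
$\Omega\setminus\overline\omega$ that contains $x$, and let $\rho>0$. There is a
gradient $\omega$-strategic family of $\lfloor\ell(U)/\rho\rfloor+1$ sensors
carried by $B(x,\rho)$.
\item For the model systems with the sets \eqref{model}, gradient
$\omega$-strategic distributions exist if, and only if,
$\rho_1+\dots+\rho_p>\ell$, and they are then generic. In particular, the smallest
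strategic family carried by $B(0,\rho)$ has exactly $\lfloor\ell/\rho\rfloor+1$
members.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{th:main} with equal balls. The second combines
Theorems~\ref{th:no} and~\ref{th:main}.
\end{proof}

% -----------------------------------------

\section{Regional Gradient Reconstruction}
\label{sec:5}

We use the same space of unknown gradients as \cite{ZET}, namely
\[
K=\{\nabla v: v\in H^1_0(\Omega),\ \nabla v=0\text{ a.e. in }\Omega\setminus\omega\}.
\]
By Poincar\'e's inequality, $K$ is a closed subspace of $L^2(\Omega)^n$, and
\[
\mathcal N:K\to L^2(0,T;\R^p),\qquad \mathcal N(\nabla v)=\mathcal K_\alpha v,
\]
is well defined and bounded. The HUM operator is $\Lambda=\mathcal N^*\mathcal N$.
In \cite{ZET}, the auxiliary system attached to $\varphi=\nabla v$ starts from
$\nabla^*\varphi=-\Delta v$, which leads to the seminorm
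$\|H_\alpha^*(\varphi|_\omega)\|$. We start it from $v$, so that the HUM equation
returns $\nabla u_0$ itself. The first assertion below covers both choices.

\begin{theorem}
\label{th:hum}
Let $\omega$, $U$ and the balls $D_i$ satisfy the hypotheses of
Theorem~\ref{th:main}. Let $f\in\mathcal G$, $\alpha\in\,]0,1]$ and $T>0$.
\begin{enumerate}
\item Both $\varphi\mapsto\|H_\alpha^*(\varphi|_\omega)\|$ and
$\varphi\mapsto\|\mathcal N\varphi\|$ are norms on $K$.
\item If $\nabla u_0\in K$ and $z$ is the output \eqref{out}, then $\nabla u_0$ is
the unique solution in $K$ of $\Lambda\varphi=\mathcal N^*z$.
\item If, in addition, $\|z^\delta-z\|_{L^2(0,T;\R^p)}\le\delta$, then
$\varphi^\delta=(\Lambda+\delta)^{-1}\mathcal N^*z^\delta$ tends to $\nabla u_0$
in $L^2(\omega)^n$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi=\nabla v\in K$. If $H_\alpha^*y=0$ for $y=\varphi|_\omega$, then
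$w_y=0$ by Theorem~\ref{th:main}. Hence
$\int_\Omega|\nabla v|^2=\langle w_y,v\rangle=0$.

If $\mathcal N\varphi=0$, then $\langle v,\Pi_jf_i\rangle=0$ for all $i$ and $j$,
by Lemma~\ref{lem:out}. The field $y=(a\nabla v)|_\omega$ has $w_y=-Av$, so
$\langle w_y,\Pi_jf_i\rangle=0$ and $H_\alpha^*y=0$. Theorem~\ref{th:main} gives
$Av=0$, that is, $v=0$. This proves the first assertion.

It follows that $\Lambda$ is injective. Since $z=\mathcal N\nabla u_0$, we get the
second assertion. For the third, the spectral theorem gives
$\|(\Lambda+\delta)^{-1}\mathcal N^*\|\le1/(2\sqrt\delta)$, and thus
\[
\|\varphi^\delta-\nabla u_0\|
\le\|\delta(\Lambda+\delta)^{-1}\nabla u_0\|+\tfrac12\sqrt\delta .
\]
The first term tends to zero because $\Lambda$ is nonnegative and injective.
\end{proof}

\begin{remark}
Some prior information, such as $\nabla u_0\in K$, is indispensable. If $r_j>p$
for some $j$, there is an eigenfunction orthogonal to $f_1,\dots,f_p$. Its output
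is zero, and by (E) its gradient does not vanish on any nonempty open set.
\end{remark}

% -----------------------------------------

\section{Applications}
\label{sec:6}

Let $\Omega=\,]0,1[^2$ and $A=\Delta$, so that $d$ is the Euclidean distance. The
eigenvalues $\pi^2(i^2+j^2)$ have unbounded multiplicities. No finite family of
sensors can therefore recover every initial gradient on $\Omega$.

\subsection{An Interior Square}

Take $\omega=[0.35,0.65]^2$ and $U=\Omega\setminus\omega$. Then $\ell(U)=0.15$.
By Theorem~\ref{th:main}, a single generic sensor on the disc of center
$(0.17,0.17)$ and radius $0.16$ is gradient $\omega$-strategic, although this disc
does not meet $\omega$. One may instead use sixteen generic sensors of radius
$0.01$, with centers placed anywhere outside $\omega$.

\subsection{A Strip}

Take $\omega=\,]0,1[\times]\frac18,\frac58[$, the subregion of
\cite[Section~3]{ZET}, where the observability of one particular field is examined.
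For $U=\,]0,1[\times]\frac58,1[$ we have $\ell(U)=\frac58$. Four discs of radius
$\frac16$ contained in $U$, which may overlap, satisfy \eqref{G}. With generic
distributions on them, Theorem~\ref{th:hum} recovers every gradient in $K$, for
every $\alpha\in\,]0,1]$ and every $T>0$.

% -----------------------------------------

\section{Conclusion}
\label{sec:7}

For sensors centered in a connected open set $U$ outside the subregion, we have
shown that their radii add up: once the sum exceeds $\ell(U)$, generic
distributions are gradient strategic and the HUM reconstruction is valid. The
model systems show that no smaller threshold works for all operators in any
dimension $n\ge2$, and that the inequality must be strict.

Condition \eqref{G} need not be necessary for an individual operator. If the
spectrum is simple, for example, one sensor that is orthogonal to no eigenfunction
is enough. Our construction needs the centers to lie outside $\omega$, and we do
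not know whether finitely many small sensors placed entirely inside $\omega$
always suffice when $\Omega\setminus\omega$ has interior points. The distributions
come from a density argument, and we obtain no rate of convergence in
Theorem~\ref{th:hum}. It would be interesting to learn how the stability of the
reconstruction deteriorates as the sum of the radii approaches $\ell(U)$.

% -----------------------------------------

\end{document}
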